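# The Kesten–Stigum threshold for latent position estimation in the generalized random dot product graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately all latent positions of a generalized random dot product graph of fixed dimension can be estimated at once. Suppose that the graph has $n$ vertices, that the nonzero eigenvalues of its probability matrix have magnitude at least $\lambda$ and condition number at most $\kappa$, and that the squared norms of the positions are at most $\rho$. The minimax risk in two-to-infinity norm has a sharp transition at the Kesten–Stigum threshold $\lambda=\kappa(1-\kappa\lambda/n)$. Below it, no estimator improves on the zero matrix by more than a constant factor. At any fixed relative distance above it, the risk has exact order $\sqrt{\rho\,(1\wedge\lambda^{-1}\log(2+\lambda/\rho))}$, whatever the number of vertices, and this rate is attained in polynomial time. We need no incoherence, degree regularity or minimum degree. As a special case, the lower bound of Yan and Levin is sharp, including its logarithm, throughout the region above the threshold. The upper bound rests on a new estimator of the pseudoinverse of the probability matrix, obtained by differentiating a sum of determinants over self-avoiding walks of vertex sets.

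## 1 Introduction

A network embedding assigns a point in Euclidean space to each vertex. The random dot product graph (RDPG; Young and Scheinerman, 2007) and its generalization (GRDPG; Rubin-Delanchy et al., 2022) turn embedding into an estimation problem, by modeling edge probabilities as possibly indefinite inner products of latent positions. Later analyses usually need every vertex to be placed accurately, so the natural loss is the largest row error, or two-to-infinity norm.

Most upper bounds in this norm concern the adjacency spectral embedding (ASE; Sussman et al., 2012). Those of Lyzinski et al. (2014) and Rubin-Delanchy et al. (2022) treat well-conditioned models with large degrees. General perturbation bounds (Abbe et al., 2020; Chen et al., 2021) depend on the condition number and on the coherence of the eigenvectors. Liu et al. (2026) allow heterogeneous variances. They require the signal eigenvalues to exceed a large multiple of the square root of the largest row sum of the variances, and their bounds contain a bias that depends on coherence. Yan and Levin (2024) remove coherence, up to logarithmic factors, in a rank-one model with homoscedastic noise and a signal at least a factor of order $\sqrt{\log n}$ above the spectral threshold.

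In the other direction, Yan and Levin (2023) proved the minimax lower bound $\sqrt{\kappa(\lambda\wedge\log n)/n}$ for models with smallest eigenvalue $\lambda$ and condition number $\kappa$. They matched it up to logarithmic factors when $\kappa$ is bounded and the degrees are large, and left the rate for growing $\kappa$ open.

In this paper we find the minimax risk up to constants, for fixed dimension, outside an arbitrarily thin window around one critical curve (Theorem 1). The risk jumps across this curve. The curve is the Kesten–Stigum threshold, known as the point where block model labels can first be estimated better than chance (Decelle et al., 2011; Massoulié, 2014; Mossel et al., 2015, 2018; Bordenave et al., 2018). Stephan and Massoulié (2020) reach this threshold in sparse inhomogeneous graphs with delocalized eigenvectors. Those results give a positive average correlation with the truth. We show that the same threshold governs estimation of every position at the optimal rate, in sparse and dense graphs alike, with hubs and localized eigenvectors allowed.

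Our estimator builds on self-avoiding walk statistics (Massoulié, 2014; Hopkins and Steurer, 2017). The closest analysis is that of Ding et al. (2020), who treat a deterministic rank-one signal. Such walks are dominated by the top eigenvalue, which in our setting can be as large as the square of the bottom one. We therefore move $d$ walkers together and weight each step by a determinant. The $d$-th exterior power of a rank-$d$ matrix has rank one, so the condition number drops out. Abbe and Sandon (2015) used determinants of neighborhood counts to separate the eigenvalues of a block model. We also use color coding (Alon et al., 1995) and the median of means (see Lugosi and Mendelson, 2019). Our lower bounds combine the row perturbations of Yan and Levin (2023) with the second moment method for block models (Mossel et al., 2015; Banks et al., 2016).

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|X\|_{2,\infty}$ for the largest row norm of $X$. The submatrix with rows $V$ and columns $V'$ is $A[V,V']$. The standard basis vectors are $\mathbf e_k$, the $r$-th elementary symmetric polynomial is $\sigma_r$, and $\wedge^rM$ is the $r$-th exterior power of $M$. The orthogonal group is $\mathbb O_d$. Constants $c$ and $C$, and those implicit in $\lesssim$ and $\asymp$, depend only on the quantities $d,\epsilon,B$ in Theorem 1.

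## 2 Low-rank Models and Embeddings

Let $d=p+q$, and let $J$ be the diagonal matrix with $p$ entries $1$ followed by $q$ entries $-1$. Let $\Pi_\pm=(I\pm J)/2$.

**Definition 1 (GRDPG).** Let $X=U\Lambda^{1/2}$, where $U\in\mathbb R^{n\times d}$ has orthonormal columns and $\Lambda$ is diagonal and positive. Suppose that all entries of $P=XJX^T$ lie in $[0,1]$. We observe a symmetric matrix $A$ with zero diagonal and independent entries $A_{ij}\sim\operatorname{Bern}(P_{ij})$ for $i<j$. The rows $x_i$ of $X$ are the latent positions. The case $q=0$ is the RDPG.

We call a factorization of this form *canonical*. The sorted diagonal entries of $\Lambda$ are $\lambda_1\ge\dots\ge\lambda_d$. The *variance matrix* $S$ has entries $S_{ij}=P_{ij}(1-P_{ij})$.

A canonical $X$ is determined by $P$ up to the group $\mathbb O_p\times\mathbb O_q$ of block diagonal orthogonal matrices. Following Yan and Levin (2023), we use the loss

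$$\tilde d_{2,\infty}(Y,X)=\min_{W\in\mathbb O_p\times\mathbb O_q}\|Y-XW\|_{2,\infty}.$$

This is a pseudometric on $\mathbb R^{n\times d}$.

**Definition 2.** The class $\mathcal P(\kappa_\star,\lambda_\star,\rho)$ consists of all $X$ as in Definition 1 with

$$\lambda_d\ge\lambda_\star,\qquad \lambda_1/\lambda_d\le\kappa_\star,\qquad \|X\|_{2,\infty}^2\le\rho .$$

Its minimax risk is $\mathcal R=\inf_{\hat X}\sup_{X\in\mathcal P}\mathbb E\,\tilde d_{2,\infty}(\hat X,X)$.

The first two constraints are those of Yan and Levin (2023). The third implies $P_{ij}\le\rho$, so $\rho$ acts as a sparsity factor. For the RDPG it holds automatically with $\rho=1$.

We allow randomized estimators with values in $\mathbb R^{n\times d}$. Requiring a deterministic estimator with values in the compact set $\mathcal P$ changes $\mathcal R$ by a factor of at most two. Indeed, one can replace $\hat X$ by the point of $\mathcal P$ that minimizes its expected distance to $\hat X$ given $A$.

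## 3 Main Results

Define a noise-to-signal ratio and a rate by

$$\tau=\frac{\kappa_\star}{\lambda_\star}\Big(1-\frac{\kappa_\star\lambda_\star}{n}\Big),\qquad \psi(\lambda,\rho)=\sqrt{\rho\Big(1\wedge\frac{\log(2+\lambda/\rho)}{\lambda}\Big)} .$$

**Theorem 1.** *Fix $p\ge1$ and $q\ge0$ with $d\ge2$, and fix $\epsilon\in(0,1/2]$ and $B\ge1$. Suppose that $0<\rho\le B$, $\lambda_\star\ge1$, $\kappa_\star\ge3d$ and $3\kappa_\star\lambda_\star\le n(\rho\wedge1)$. Then*

$$\mathcal R\asymp\begin{cases}\psi(\lambda_\star,\rho)&\text{if }\tau\le1-\epsilon,\\ \sqrt\rho&\text{if }\tau\ge1+\epsilon.\end{cases}$$

*Proof.* In the first case, every member of the class satisfies the hypotheses of Theorem 2 below, and a packing argument gives the matching lower bound. In the second case, the zero estimator gives the upper bound. For the lower bound we hide two distinguished vertices in a block model whose communities cannot be detected. See Appendices A and B. ∎

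When $\kappa_\star\lambda_\star=o(n)$, the threshold is $\lambda_\star=\kappa_\star$, which is the usual condition $\lambda_d^2=\lambda_1$. The second factor in $\tau$ accounts for the reduced Bernoulli variance of dense graphs.

### 3.1 Illustrative Examples and Applications

Taking $q=0$ and $\rho=1$ gives exactly the RDPG class of Yan and Levin (2023), under their conditions $\kappa_\star\ge3d$ and $3\kappa_\star\lambda_\star\le n$.

**Corollary 1.** *For $q=0$ and $\rho=1$, the minimax risk in Theorem 1 has order $\sqrt{\log(2+\lambda_\star)/\lambda_\star}$ if $\tau\le1-\epsilon$, and order $1$ if $\tau\ge1+\epsilon$.*

Thus uniformly consistent estimation is possible above the threshold as soon as $\lambda_\star\to\infty$, however slowly relative to $n$. Below the threshold it is impossible.

In the usual sparse GRDPG, the top eigenvalue has order $n\rho$. This scaling gives the following.

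**Corollary 2.** *In Theorem 1, suppose also that $n\rho\le B\kappa_\star\lambda_\star$. Then*

$$\mathcal R\asymp\sqrt{\frac{\kappa_\star(\lambda_\star\wedge\log n)}{n}}\quad\text{if }\tau\le1-\epsilon,\qquad \mathcal R\asymp\sqrt{\frac{\kappa_\star\lambda_\star}{n}}\quad\text{if }\tau\ge1+\epsilon .$$

*Proof.* Here $\rho\asymp\kappa_\star\lambda_\star/n$. If $\tau\le1$, then $\kappa_\star\le3\lambda_\star/2$, so $\kappa_\star^2\le n/2$ and $\log(2+\lambda_\star/\rho)\asymp\log n$. ∎

The first rate is the lower bound of Yan and Levin (2023). It is therefore exact for every growth rate of $\kappa_\star$ up to the threshold. Beyond the threshold it is too small by a factor of order $\sqrt{1\vee(\lambda_\star/\log n)}$. Their simulations with growing condition number have $\lambda_1=0.3n$, for which the threshold is $\kappa=\sqrt{3n/7}$. All of those runs have $\kappa<12$ and $n\ge9000$, so the transition could not be seen there.

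**Remark 1.** Some bound on $\|X\|_{2,\infty}$ is needed when $q\ge1$. Join vertex $1$ to each vertex of a set $\Omega$ with probability $a$, and allow no other edges. This model has signature $(1,1)$ and $\lambda_1=\lambda_2=\|x_1\|^2=a\sqrt{|\Omega|}$. Taking $a=1/2$ with $\Omega=\{2,\dots,n\}$ produces the same law as taking $a=1$ with a uniformly random subset $\Omega$. The two values of $\|x_1\|$ differ by order $n^{1/4}$.

### 3.2 Edge Probability Estimation

The same transition governs entrywise estimation of $P$.

**Corollary 3.** *Under the conditions of Theorem 1,*

$$\inf_{\hat P}\sup_{X\in\mathcal P}\mathbb E\max_{i\ne j}|\hat P_{ij}-P_{ij}|\asymp\begin{cases}\sqrt\rho\,\psi(\lambda_\star,\rho)&\text{if }\tau\le1-\epsilon,\\ \rho&\text{if }\tau\ge1+\epsilon.\end{cases}$$

*Proof.* If $\|\hat X\|_{2,\infty}^2\le\rho$, then every entry of $\hat XJ\hat X^T-P$ has magnitude at most $2\sqrt\rho\,\tilde d_{2,\infty}(\hat X,X)$. The lower bounds are proved in Appendix B. ∎

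### 3.3 Upper bounds

Our upper bound holds for each probability matrix above its own Kesten–Stigum threshold. It needs no lower bound on the condition number.

**Theorem 2.** *Given $p,q,\epsilon,B$ and $\rho\le B$, there is a randomized estimator $\hat X$ with $\|\hat X\|_{2,\infty}^2\le\rho$ and the following property. For every $n$ and every $X$ as in Definition 1 with*

$$\|X\|_{2,\infty}^2\le\rho,\qquad \|S\|\le(1-\epsilon)\lambda_d^2,\qquad \lambda_1\le2\lambda_d^2,$$

*we have $\mathbb E\,\tilde d_{2,\infty}(\hat X,X)\le C\psi(\lambda_d,\rho)$. The estimator can be computed with $n^C$ elementary operations, counting the solution of a polynomial equation of degree at most $d$ as one operation.*

The hypothesis involves $\|S\|$, which can be far smaller than the largest expected degree. We now describe the estimator. When $q=0$, everything with a minus sign as its index is omitted.

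**Step 1: the walk length.** Let $c_4=\sum A_{ij}A_{jk}A_{kl}A_{li}$, summed over distinct $i,j,k,l$. Let $\ell$ be the smallest odd integer that is at least $3$ and at least $(4/\epsilon)\log\big((2c_4)^{1/4}/\rho\big)$.

**Step 2: two kernels.** The following construction will be applied to induced subgraphs. For $r\in[d]$ and a square matrix $A'$, define

$$\Phi_r(A')=\sum_{V_1,\dots,V_\ell}\det A[V_1,V_2]\cdots\det A[V_{\ell-1},V_\ell]\,\det A'[V_\ell,V_1],\tag{1}$$

where the sum runs over pairwise disjoint vertex sets of size $r$. Put

$$Z_r=\Phi_r(A),\qquad (N_r)_{jk}=\frac{\partial\Phi_r}{\partial A'_{jk}}(A),\qquad \hat\chi(z)=z^d+\sum_{r=1}^d(-1)^rZ_rz^{d-r}.$$

Let $\hat\alpha_r^\pm$ be the sum of the residues of $(-1)^{r-1}z^{d-r-1}/\hat\chi(z)$ in the half-plane $\pm\operatorname{Re}z>0$. Define

$$K_\pm=\pm\sum_{r=1}^d\hat\alpha_r^\pm N_r .\tag{2}$$

Each $N_r$ has zero diagonal, and reversing the order of the $V_t$ shows that it is symmetric. The roots of $\hat\chi$ estimate the nonzero eigenvalues of $P^\ell$, and $K_\pm$ estimate the pseudoinverses of the positive and negative parts of $P$. For the RDPG, with high probability, (2) is simply $K_+=N_d/Z_d$.

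**Step 3: quadratic forms.** Let $g=\lceil8(d+2)/\epsilon\rceil$. Independently assign to each vertex a uniform *group* in $[g]$ and a uniform *tag* in $[\ell]\times\{\text{out},\text{in}\}$. Carry out the following for each choice of $d+1$ groups, with union $\mathcal I$, and for each sign.

Let $\mathcal G^1,\mathcal G^2$ be the first two groups not chosen, and set

$$R^1=[n]\setminus(\mathcal I\cup\mathcal G^2),\qquad R^2=[n]\setminus(\mathcal I\cup\mathcal G^1).$$

For $s=1,2$, let $K^s$ be the kernel $K_\pm$ of the graph induced on $R^s$, padded with zeros. Let $\mathcal J_b^s$ and $\mathcal H_b^s$ be the sets of vertices in $\mathcal G^s$ with tags $(b,\text{out})$ and $(b,\text{in})$. With $m=2\ell(g-d-2)$, define for $b\in[\ell]$

$$(K_b^s)_{jk}=m^2K^s_{jk}\,\mathbf 1\{j\in\mathcal J_b^s,\ k\in\mathcal H_b^s\},\qquad \hat P_b^\pm=\pm(K_b^1A)^TA\,(K_b^2A).$$

**Step 4: the fit.** Let $\mathcal C$ be the set of $c\in\mathbb R^n$ with $\|c\|_1\le1$ and at most $d+1$ nonzero entries. For $c\in\mathcal C$, use the first choice of groups that covers its support, and set

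$$\hat\phi_\pm(c)=\Big(0\vee\operatorname*{median}_{b\in[\ell]}c^T\hat P_b^\pm c\Big)^{1/2}.$$

The estimator minimizes

$$\max_\pm\ \sup_{c\in\mathcal C}\ \big|\,\|\Pi_\pm Y^Tc\|-\hat\phi_\pm(c)\,\big|\tag{3}$$

over matrices $Y$ with $\|Y\|_{2,\infty}^2\le\rho$.

Appendix C analyzes Step 2, and Appendix D proves the risk bound. Appendix E replaces (1) and (3) by polynomial-time versions with the same guarantee.

## 4 Discussion

We have shown that the minimax risk for latent positions in the GRDPG takes one of two forms, separated by the Kesten–Stigum threshold. The threshold is both statistical and computational in every fixed dimension. This is compatible with the possibility of weak recovery below it in block models with many communities (Banks et al., 2016), because our class also contains two-community models.

Several questions remain. Our constants depend on $d$, so we do not treat growing dimension, and our lower bounds retain the condition $\kappa_\star\ge3d$. We do not describe the critical window $\tau\to1$. The running time is a polynomial of high degree, and a practical estimator with the same guarantee would be valuable. Finally, our results concern the best possible estimator. They do not decide the conjecture of Yan and Levin (2023) on the error of the ASE itself.

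## Appendix A. Proof of Theorem 1

The zero estimator has loss at most $\sqrt\rho$, and Appendix B proves both lower bounds. It remains to check the hypotheses of Theorem 2 when $\tau\le1-\epsilon$.

Let $X\in\mathcal P$ and write $\lambda_d=s\lambda_\star$ with $s\ge1$. Let $v$ be a nonnegative unit eigenvector of $S$ with eigenvalue $\|S\|$, and put $t=v^TPv\le s\kappa_\star\lambda_\star$. By Cauchy–Schwarz,

$$t^2\le\Big(\sum_iv_i\Big)^2\sum_{i,j}v_iv_jP_{ij}^2\le n\sum_{i,j}v_iv_jP_{ij}^2 .$$

Since $x(1-x/n)$ is increasing on $[0,n/2]$, it follows that

$$\|S\|\le t\Big(1-\frac tn\Big)\le s\cdot\frac ts\Big(1-\frac{t}{sn}\Big)\le s\tau\lambda_\star^2\le(1-\epsilon)\lambda_d^2 .$$

Also $\tau\le1$ gives $\kappa_\star\le3\lambda_\star/2$, so $\lambda_1\le2\lambda_d^2$. Theorem 2 therefore applies, and $\psi(\lambda_d,\rho)\le\psi(\lambda_\star,\rho)$. ∎

## Appendix B. Theorem 1: Lower bounds

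Replacing $\rho$ by $\rho\wedge1$ shrinks the class and changes the rates by constant factors, so assume $\rho\le1$. In this appendix we write $\kappa,\lambda$ for $\kappa_\star,\lambda_\star$. Set

$$n_0=n\wedge\lceil8\kappa\lambda/(\epsilon\rho)\rceil,\qquad \rho_0=\kappa\lambda/n_0 .$$

Considering the two possible values of $n_0$ gives

$$\epsilon\rho/9\le\rho_0\le\rho/3,\qquad 1-\rho_0\ge(1-\epsilon/8)(1-\kappa\lambda/n).\tag{4}$$

In all our constructions, the first column of $X$ equals $\sqrt{\rho_0}$ on $n_0$ *active* vertices, and all other rows of $X$ vanish. Columns $2,\dots,d$ have disjoint supports and sum to zero. Their squared entries are at most $\rho_0/2$, and their squared norms lie in $[\lambda,\lambda+\rho_0]$.

Any such matrix has orthogonal columns, and its active edge probabilities lie in $[\rho_0/2,3\rho_0/2]$. It therefore belongs to $\mathcal P(\kappa,\lambda,\rho)$.

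### B.1 Constructing a Packing Set

We use Theorem 2.7 of Tsybakov (2009). It states that if $M+1\ge3$ parameters are pairwise at distance at least $2s$, and $\mathrm{KL}(\mathbb P_i\|\mathbb P_0)\le\alpha\log M$ for all $i\in[M]$ and a fixed $\alpha<1/8$, then the minimax risk is at least $c_\alpha s$.

Let $b=\lceil\lambda/\rho_0\rceil\le4\lambda/(3\rho_0)$. Choose disjoint sets $\mathcal A_2,\dots,\mathcal A_d$, each of $2b$ active vertices. Column $a$ of $X^{(0)}$ takes the values $\pm\sqrt{\lambda/(2b)}$ on $\mathcal A_a$, equally often, and vanishes elsewhere. The number of unused active vertices is at least

$$\frac{\lambda}{\rho_0}\Big(\kappa-\frac83(d-1)\Big)\ge\frac{10\lambda}{\rho}.$$

Form $M=\lfloor5\lambda/\rho\rfloor\ge2+\lambda/\rho$ disjoint pairs from these vertices. Obtain $X^{(i)}$ from $X^{(0)}$ by giving the two vertices of pair $i$ the second coordinates $t$ and $-t$, where

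$$t^2=\frac{\rho_0}{100}\Big(1\wedge\frac{\log M}{\lambda}\Big).$$

The two rows of pair $i$ are at distance $2t$ in $X^{(i)}$, and they coincide in every other $X^{(j)}$. Hence the hypotheses are $t$-separated in $\tilde d_{2,\infty}$. Their probability matrices are separated off the diagonal by at least $t\sqrt{\lambda/(2b)}\gtrsim t\sqrt\rho$.

The divergence between Bernoulli laws with means $u$ and $v$ is at most $(u-v)^2/(v(1-v))$. Thus

$$\mathrm{KL}(\mathbb P_i\|\mathbb P_0)\le\frac4{\rho_0}(2t^2\lambda+t^4)\le\frac{9t^2\lambda}{\rho_0}\le0.09\log M .$$

We conclude that $\mathcal R\gtrsim\psi(\lambda,\rho)$ for every value of $\tau$. The corresponding bound in Corollary 3 follows in the same way.

### B.2 Below the Threshold

Suppose $\tau\ge1+\epsilon$, so that $\lambda<\kappa$. If $\kappa$ is bounded by a constant, then $\psi(\lambda,\rho)\asymp\sqrt\rho$ and Section B.1 suffices. We may therefore assume that $\kappa$ is large.

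Keep every column of $X^{(0)}$ except the second. Among the active vertices outside $\mathcal A_3,\dots,\mathcal A_d$, choose two *special* vertices and a further set $\mathcal A$ of size $n_1\ge(1-\epsilon/8)n_0$, with $n_1$ divisible by four. Let $\varsigma$ be uniform over the sign vectors on $\mathcal A$ with sum zero. Let the second column equal $\sqrt{\lambda/n_1}\,\varsigma$ on $\mathcal A$, and $t$ and $-t$ on the special vertices.

We compare $t=0$ with $t^2=c_1\rho_0$, where $c_1\le1/2$ is a small constant. Put $v=\rho_0(1-\rho_0)$. By (4),

$$\beta:=\frac{\lambda^2}{n_1v}\le\frac1{(1-\epsilon/8)^2\tau}\le\frac1{1+\epsilon/2},\qquad \gamma:=\frac{t^2\lambda}{n_1v}=t^2\sqrt{\frac{\beta}{n_1v}}\le\frac{c_1}{\sqrt{n_1}} .$$

Only edges among $\mathcal A$ and the special vertices have a law that depends on $(\varsigma,t)$. The edge between the special vertices contributes at most $t^2$ to the total variation distance. For the other such edges, let $\mathcal L_t$ be the likelihood ratio, averaged over $\varsigma$, with respect to the law $\mathbb Q$ of independent $\operatorname{Bern}(\rho_0)$ variables.

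Let $\varsigma'$ be an independent copy of $\varsigma$, and put $s_j=\varsigma_j\varsigma'_j$ and $Y=\sum_js_j$. Multiplying over edges gives

$$\begin{aligned}\mathbb E_{\mathbb Q}(\mathcal L_t-\mathcal L_0)^2&=\mathbb E\prod_{i<j}\Big(1+\frac{\beta s_is_j}{n_1}\Big)\Big[\prod_j(1+\gamma s_j)^2-1\Big]\\&\le\mathbb E\,e^{\beta Y^2/(2n_1)}\big(e^{2\gamma|Y|}-1\big)\le c_1\,\mathbb E\,e^{\beta Y^2/(2n_1)+2|Y|/\sqrt{n_1}}.\end{aligned}\tag{5}$$

Write $n_1=2k$, and let $W_k$ be a sum of $k$ independent uniform signs. Then $\mathbb P(Y=2s)=\mathbb P(W_k=s)^2/\mathbb P(W_{2k}=0)$. For even $s$ with $|s|\le k$, and $y_j=(2j-1)/(k+1)$,

$$\frac{\mathbb P(W_k=s)}{\mathbb P(W_k=0)}=\prod_{j=1}^{|s|/2}\frac{1-y_j}{1+y_j}\le e^{-s^2/(2k+2)} .$$

Hence $\mathbb P(Y=y)\le Cn_1^{-1/2}e^{-y^2/(2n_1+4)}$. Since $\beta$ is bounded away from one and $n_1$ is large, (5) is at most $Cc_1$.

For small $c_1$, the two mixtures are therefore within total variation distance $1/2$. The special rows are at distance $2t$ under one mixture and coincide under the other. Le Cam's two-point argument gives $\mathcal R\gtrsim t\asymp\sqrt\rho$. The probability of the special edge differs by $t^2\asymp\rho$, which gives the remaining bound in Corollary 3. ∎

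## Appendix C. Theorem 2: Estimating the pseudoinverse

From now on, write

$$\lambda=\lambda_d,\quad L=\lambda_1,\quad \eta=\rho/\lambda,\quad \Theta=\Lambda J=\operatorname{diag}(\theta_1,\dots,\theta_d),\quad E=A-P .$$

Let $u_i$ be the rows of $U$, and put $w_i=\|x_i\|$ and $h_i=\|u_i\|^2$. Then

$$S_{ij}\le P_{ij}\le w_iw_j,\qquad w_i^2\le\rho,\qquad \|w\|^2\le dL,\qquad h_i\le\eta,\qquad \sum_ih_i=d .\tag{6}$$

**Proposition 1.** *Suppose that $\|X\|^2_{2,\infty}\le\rho\le B$, $\|S\|\le(1-\epsilon)\lambda^2$ and $L\le4\lambda^2$. Let $\ell$ be a fixed odd integer with $(2/\epsilon)\log(1/\eta)\le\ell\le C\log(1/\eta)$, and let $\lambda$ exceed a sufficiently large constant. Then there is an event $\mathcal E$ with $\mathbb P(\mathcal E^c)\le C/\lambda$ such that, for $(K,\Pi)=(K_\pm,\Pi_\pm)$,*

$$\begin{gathered}\mathbb E\,\mathbf 1_{\mathcal E}\|X^TKX-\Pi\|_F^2\le\frac C\lambda,\qquad \mathbb E\,\mathbf 1_{\mathcal E}\sum_kw_k\|X^TK\mathbf e_k\|^2\le\frac{C\sqrt\rho}\lambda,\\ \mathbb E\,\mathbf 1_{\mathcal E}\sum_{j,k}w_jw_kK_{jk}^2\le\frac{C\rho}{\lambda^2}.\end{gathered}\tag{7}$$

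We assume these hypotheses throughout this appendix. In particular, $\ell^6\eta$ is as small as we wish. The weights $w_i$ are what make the bounds independent of $n$.

### C.1 Sums over Paths

Let $T=S/\lambda^2$ and $\bar h=\sum_{a\ge0}T^ah$. The next lemma is the only place where the Kesten–Stigum condition enters the analysis of the kernels.

**Lemma 1.** *We have*

$$w^T\bar h\le C\sqrt\rho,\qquad \sum_{a\ge\ell-1}w^TT^aw\le C\rho,\qquad \Upsilon:=\sum_{a\ge1}h^TT^ah+\sum_{a\ge\ell}\operatorname{tr}T^a\le\frac{C\rho}{\lambda^2}.$$

*Proof.* By (6), $w^Th\le d\sqrt\rho$ and $w^TT^aw\le C\lambda^2(1-\epsilon)^a$. The second claim follows, since $(1-\epsilon)^\ell\le\eta^2$.

Entrywise, $T\le ww^T/\lambda^2$, and so $Th\le d\sqrt\rho\,w/\lambda^2$. For $a\ge1$ this gives

$$w^TT^ah\le C\sqrt\rho\,(1-\epsilon)^{a-1},\quad h^TT^ah\le\frac{d\sqrt\rho}{\lambda^2}\,w^TT^{a-1}h,\quad \operatorname{tr}T^a\le\frac{w^TT^{a-1}w}{\lambda^2}.$$

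Summing over $a$ proves the other two claims. ∎

### C.2 Sums over Disjoint Sets

We identify a list $a$ of vectors in $\mathbb R^d$ with their wedge product. We write $|a|$ for its length and $[a]$ for the product of the norms of its members. For a vertex set $F$, let $u_F$ be the list $(u_i)_{i\in F}$. For lists of equal length $k$, the Cauchy–Binet formula reads $\det(b_i^TMa_j)_{i,j}=\langle b,(\wedge^kM)a\rangle$.

**Lemma 2.** *Let $\Omega\subseteq[n]$. For $t\in\mathbb Z/\ell\mathbb Z$, let $a_t,b_t$ be lists, let $\Theta_t$ be $d\times d$ matrices, and let $f_t\ge0$ be integers with $|b_t|+f_t=|a_{t+1}|+f_{t+1}=:k_t\le d$. Set*

$$\Sigma=\sum_{F_1,\dots,F_\ell}\prod_t\big\langle b_t\wedge u_{F_t},\ (\wedge^{k_t}\Theta_t)(a_{t+1}\wedge u_{F_{t+1}})\big\rangle,$$

*where the $F_t$ are pairwise disjoint subsets of $[n]\setminus\Omega$ with $|F_t|=f_t$.*

*(i) We have $|\Sigma|\le C\prod_t[a_t][b_t]\,\|\wedge^{k_t}\Theta_t\|$.*

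*(ii) If $\Omega$ and all the lists are empty and every $f_t=r$, then*

$$|\Sigma-\operatorname{tr}\wedge^r(\Theta_1\cdots\Theta_\ell)|\le C\ell^3\eta\prod_t\|\wedge^r\Theta_t\|.$$

*Proof.* Color the vertices independently and uniformly with $\ell$ colors. Let $G_t$ be $\ell$ times the sum of $u_iu_i^T$ over vertices of color $t$. Let $G_t^\Omega\preceq G_t$ be the same sum restricted to $i\notin\Omega$.

The product $\prod_t\prod_{i\in F_t}\ell\,\mathbf 1\{i\text{ has color }t\}$ has expectation one if the $F_t$ are disjoint, and vanishes otherwise. Insert it into $\Sigma$ and sum over each $F_t$ freely. By Cauchy–Binet,

$$\Sigma=\mathbb E\operatorname{tr}\prod_{t=1}^\ell\Big[\mathsf L(a_t)\,(\wedge^{f_t}G_t^\Omega)\,\mathsf L(b_t)^T\,(\wedge^{k_t}\Theta_t)\Big].\tag{8}$$

Here $\mathsf L(a)$ is the map $\omega\mapsto a\wedge\omega$, which has norm at most $[a]$.

Put $\Xi=d\sum_t\|G_t-I\|$ and $\varphi(x)=e^x-1-x$. We claim that

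$$\mathbb E\varphi(\Xi)\le C\ell^3\eta .\tag{9}$$

Each entry $Y$ of $G_t-I$ is a sum of independent centered variables bounded by $\ell\eta$, with total variance at most $\ell\eta$. Take $s=d^3\ell$, so that $s\ell\eta\le1$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives $\mathbb Ee^{\pm sY}\le e^{s^2\ell\eta}$. Hence

$$\mathbb E\varphi(s|Y|)\le\mathbb E(e^{sY}+e^{-sY}-2)\le C\ell^3\eta .$$

The variable $\Xi$ is at most the average of $s|Y|$ over all $d^2\ell$ such entries. Since $\varphi$ is convex and increasing on $[0,\infty)$, (9) follows. In particular, $\mathbb Ee^\Xi\le C$.

The trace in (8) is over a space of dimension at most $2^d$, and $\prod_t\|\wedge^{f_t}G_t^\Omega\|\le e^\Xi$. This proves (i).

For (ii), consider the polynomial

$$\Psi(x)=\operatorname{tr}\prod_t\big[\wedge^r(I+x(G_t-I))\big]\big[\wedge^r\Theta_t\big].$$

We have $\Sigma=\mathbb E\Psi(1)$. Also $\mathbb E\Psi'(0)=0$, because $\mathbb EG_t=I$. Exterior powers are restrictions of tensor powers, so the coefficients of $\Psi$ are bounded in absolute value by those of $2^de^{x\Xi}\prod_t\|\wedge^r\Theta_t\|$. Thus $|\mathbb E\Psi(1)-\Psi(0)|\le2^d\,\mathbb E\varphi(\Xi)\prod_t\|\wedge^r\Theta_t\|$, and (9) applies. ∎

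### C.3 Second Moments

Put $\mu_a=\theta_a^\ell$ and $D_r=(\lambda_1\cdots\lambda_r)^\ell$. Let $M_r$ be the diagonal matrix with entries $|\mu_a|\,\sigma_{r-1}(\mu_b:b\ne a)$. Note that $\|M_r\|\le CD_r$.

**Lemma 3.** *For each $r\in[d]$:*

*(a) $\mathbb E(Z_r-\sigma_r(\mu))^2\le CD_r^2/\lambda$;*

*(b) $\mathbb E\|X^TN_rX-M_r\|_F^2\le CD_r^2/\lambda$;*

*(c) $\mathbb E\sum_kw_k\|X^TN_r\mathbf e_k\|^2\le CD_r^2\sqrt\rho/\lambda$;*

*(d) $\mathbb E\sum_{j,k}w_jw_k(N_r)_{jk}^2\le CD_r^2\rho/\lambda^2$.*

*Proof.* We first expand (1) in the noise variables. Let $A'$ be either $A$ or $A+Xyy'^TX^T$, where $y,y'$ are standard basis vectors of $\mathbb R^d$. The entries of the $t$-th minor in (1) are $u_i^T\Theta_tu_j+E_{ij}$. Here $\Theta_t=\Theta$ for $t<\ell$, and $\Theta_\ell$ is either $\Theta$ or $\Lambda^{1/2}(J+yy'^T)\Lambda^{1/2}$. For $0\le k\le r$,

$$\|\wedge^{r-k}\Theta_t\|\le\lambda_1\cdots\lambda_r\,\lambda^{-k},\tag{10}$$

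with an extra factor of at most $2^d$ when $t=\ell$.

By the Laplace expansion, each minor is a signed sum over partial matchings between $V_t$ and $V_{t+1}$. A matching contributes the product of its entries of $E$, times the complementary minor of $U\Theta_tU^T$.

The union of the $\ell$ matchings is a graph $\Gamma$ without isolated vertices. It carries a *layering* $\iota$, which sends each vertex to the index $t$ of the set containing it. Each vertex has at most one neighbor in the preceding layer and at most one in the following layer. The components of $\Gamma$ are therefore paths and cycles, and each cycle has length at least $\ell$. The layering of a component is determined by a direction and by the layer of one vertex, so there are at most $2\ell$ choices for it.

Writing $E_\Gamma=\prod_{ij\in\Gamma}E_{ij}$ and collecting terms,

$$\Phi_r(A')=\sum_{\Gamma,\iota}c(\Gamma,\iota)E_\Gamma .\tag{11}$$

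To identify a coefficient, list each $V_t$ with its vertices in $\Gamma$ first, followed by the remaining set $F_t$. Reordering $V_t$ changes two adjacent determinants by the same sign, so this is harmless. The Laplace signs then depend only on $(\Gamma,\iota)$.

Hence $\pm c(\Gamma,\iota)$ is the sum in Lemma 2, with $\Omega$ the vertex set of $\Gamma$. The list $a_t$ consists of the vectors $u_i$ for vertices of $\Gamma$ in layer $t$ with no preceding neighbor. The list $b_t$ consists of those with no following neighbor. By Lemma 2(i) and (10), if $\Gamma$ has $|\Gamma|$ edges, then

$$c(\Gamma,\iota)^2\le CD_r^2\,\lambda^{-2|\Gamma|}\prod_{i:\,\deg_\Gamma i=1}h_i .\tag{12}$$

The monomials $E_\Gamma$ are orthogonal, with $\mathbb EE_\Gamma^2=\prod_{ij\in\Gamma}S_{ij}$. Give a path or cycle the *weight* $\prod T_{ij}\prod h_i$, where the products run over its edges and its endpoints. The total weight of all possible components is at most $\Upsilon$. Summing over layerings and then squaring costs a factor of at most $4\ell^2$ per component. Therefore

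$$\operatorname{Var}\Phi_r(A')\le CD_r^2\big(e^{4\ell^2\Upsilon}-1\big)\le CD_r^2/\lambda,\tag{13}$$

since $\ell^2\Upsilon\le C\ell^2\eta/\lambda$ by Lemma 1.

*Parts (a) and (b).* The mean of $\Phi_r(A')$ is the coefficient of the empty graph. By Lemma 2(ii), it differs from $\operatorname{tr}\wedge^r(\Theta^{\ell-1}\Theta_\ell)$ by at most $CD_r\ell^3\eta\le CD_r/\sqrt\lambda$. Together with (13), this proves (a).

A determinant is affine under rank-one updates, so

$$y^TX^TN_rXy'=\Phi_r(A+Xyy'^TX^T)-\Phi_r(A).$$

For $y=\mathbf e_a$ and $y'=\mathbf e_b$, the matrix $\Theta^{\ell-1}\Theta_\ell$ differs from $\Theta^\ell$ only in entry $(a,b)$. When $a=b$, that entry increases by $|\mu_a|$, because $\ell$ is odd. The two traces thus differ by $(M_r)_{ab}$, which proves (b).

*Part (d).* Differentiating in $A'_{jk}$ selects the terms of (11) in which $\Gamma$ contains the edge $jk$ with $\iota(j)=\ell$ and $\iota(k)=1$, and it deletes the factor $E_{jk}$. The layering of the component containing $jk$ is now fixed.

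This component is either a path, extending from $j$ and from $k$ by zero or more edges, or a cycle. The other components contribute a total factor of at most $e^{4\ell^2\Upsilon}\le C$. So (12) gives

$$\mathbb E(N_r)_{jk}^2\le\frac{CD_r^2}{\lambda^2}\Big(\bar h_j\bar h_k+\sum_{a\ge\ell-1}(T^a)_{jk}\Big).$$

Multiply by $w_jw_k$, sum, and apply Lemma 1.

*Part (c).* Let $y$ be a unit vector and $\tilde y=J\Lambda^{-1/2}y$. Then $Xy=U\Theta\tilde y$ and $\|\tilde y\|^2\le1/\lambda$. By cofactor expansion, $y^TX^TN_r\mathbf e_k$ is the sum (1) at $A'=A$, restricted to $k\in V_1$, with column $k$ of the last minor replaced by the corresponding entries of $U\Theta\tilde y$.

Expand as before, always counting $k$ as a vertex of $\Gamma$, even if it is isolated. The vertex $k$ has no preceding neighbor, and it contributes $\tilde y$ to $a_1$ in place of $u_k$. Its component is a path of zero or more edges starting at $k$, with a fixed layering. Hence

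$$\mathbb E(y^TX^TN_r\mathbf e_k)^2\le CD_r^2\,\bar h_k/\lambda .$$

Sum over a basis of vectors $y$, then over $k$ with weights $w_k$, and apply Lemma 1. ∎

### C.4 Proof of Proposition 1

We will twice use the following facts. Given nonzero real numbers $\mu_1,\dots,\mu_d$, let $\mathcal D$ be the union of the open discs with centers $\mu_a$ and radii $|\mu_a|/2$. Let $\mathcal D_\pm$ be its parts in the right and left half-planes. Then

$$|z-\mu_a|\ge\frac{|\mu_a|}2\vee\frac{|z|}3\quad\text{for }z\notin\mathcal D,\qquad \int_{\partial\mathcal D}\frac{|dz|}{|z|}\le2\pi d .\tag{14}$$

Let $\chi(z)=\prod_a(z-\mu_a)$. By (14), $D_r|z|^{d-r}\le3^d|\chi(z)|$ outside $\mathcal D$. Define

$$\delta=\max_r|Z_r-\sigma_r(\mu)|/D_r,\qquad \mathcal E=\{2d\,3^d\delta\le1\}.$$

Lemma 3(a) gives $\mathbb E\delta^2\le C/\lambda$, and so $\mathbb P(\mathcal E^c)\le C/\lambda$.

On $\mathcal E$ we have $|\hat\chi-\chi|\le d\,3^d\delta|\chi|\le|\chi|/2$ outside $\mathcal D$. All roots of $\hat\chi$ therefore lie in $\mathcal D$, and

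$$\hat\alpha_r^\pm=\frac{(-1)^{r-1}}{2\pi i}\oint_{\partial\mathcal D_\pm}\frac{z^{d-r}}{\hat\chi(z)}\,\frac{dz}z .$$

Define $\alpha_r^\pm$ by the same formula with $\chi$ in place of $\hat\chi$. By (14), on $\mathcal E$,

$$|\hat\alpha_r^\pm|\le C/D_r,\qquad |\hat\alpha_r^\pm-\alpha_r^\pm|\le C\delta/D_r .$$

We have $\sum_r(-1)^{r-1}z^{d-r}\sigma_{r-1}(\mu_b:b\ne a)=\chi(z)/(z-\mu_a)$. Consequently,

$$\pm\sum_r\alpha_r^\pm(M_r)_{aa}=\pm\frac{|\mu_a|}{2\pi i}\oint_{\partial\mathcal D_\pm}\frac{dz}{z(z-\mu_a)}=\mathbf 1\{\pm\mu_a>0\}.$$

Since $\ell$ is odd, this says that $\pm\sum_r\alpha_r^\pm M_r=\Pi_\pm$. The three bounds in (7) now follow from (2) and Lemma 3(b)–(d). ∎

## Appendix D. Theorem 2: Estimating the rows

The loss never exceeds $2\sqrt\rho$. We may therefore assume that $\lambda$ exceeds a large constant and that $\log(\lambda/\rho)\le\lambda$.

Until the last paragraph of this appendix, fix an odd integer $\ell$ with

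$$(4/\epsilon)\log(L/\rho)\le\ell\le C\log(\lambda/\rho),\tag{15}$$

and put $\nu=\ell/\lambda\le C$. Fix also a choice of $d+1$ groups and a sign, and write $\Pi=\Pi_\pm$.

### D.1 Passing to a Subgraph

**Lemma 4.** *For $s=1,2$, there is an event $\mathcal E^s$, determined by $R^s$ and $A[R^s,R^s]$, such that $\mathbb P(\mathcal E^s)\ge1-C/\lambda$ and (7) holds with $K=K^s$ and $\mathcal E=\mathcal E^s$.*

*Proof.* Each vertex lies in $R=R^s$ independently, with probability $\pi_0=1-(d+2)/g\ge1-\epsilon/8$. Let $U_R$ and $X_R$ be the corresponding row submatrices, and put $\Delta=\pi_0^{-1}U_R^TU_R-I$. Then $\mathbb E\|\Delta\|_F^2\le C\sum_ih_i^2\le C/\lambda$.

Outside an event of probability $C/\lambda$, we thus have $\|\Delta\|\le(\epsilon/8)\wedge(1/(48d))$. Condition on such a set $R$.

The nonzero eigenvalues of $P[R,R]$ are those of $G^{1/2}\Theta G^{1/2}$, where $G=U_R^TU_R$ satisfies $(1-\epsilon/4)I\preceq G\preceq I$. So $P[R,R]$ has signature $(p,q)$, and its smallest nonzero singular value $\lambda'$ lies in $[(1-\epsilon/4)\lambda,\lambda]$. It follows that

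$$\|S[R,R]\|\le(1-\epsilon/2)\lambda'^2,\qquad \|P[R,R]\|\le4\lambda'^2 .$$

Let $X'$ be a canonical factor of $P[R,R]$, with $X'^TX'=\Lambda'$. Both $X_R$ and $X'$ have full column rank, so $X_R=X'Q$ with $QJQ^T=J$. We claim that

$$\|Q^T\Pi_\pm Q-\Pi_\pm\|\le12d\,\|\Delta\| .\tag{16}$$

Since $Q^{-1}=JQ^TJ$, the matrix

$$H:=\pi_0^{-1}JX_R^TX_R=\Theta+J\Lambda^{1/2}\Delta\Lambda^{1/2}$$

equals $\pi_0^{-1}Q^{-1}J\Lambda'Q$. Its spectral projector for the positive eigenvalues is therefore $Q^{-1}\Pi_+Q=JQ^T\Pi_+Q$.

Apply (14) to the numbers $\theta_a$. For $z\notin\mathcal D$, the resolvent $\Gamma_z=(z-\Theta)^{-1}$ satisfies $\|\Lambda\Gamma_z\|\le2$ and $\|\Lambda^{1/2}\Gamma_z\|^2\le6/|z|$. So $z-H$ is invertible there, and

$$(z-H)^{-1}-\Gamma_z=\Gamma_zJ\Lambda^{1/2}\Delta\,(I-\Lambda^{1/2}\Gamma_zJ\Lambda^{1/2}\Delta)^{-1}\Lambda^{1/2}\Gamma_z$$

has norm at most $12\|\Delta\|/|z|$. Integrating over $\partial\mathcal D_+$ proves (16) for $\Pi_+$. The case of $\Pi_-$ follows from $Q^TJQ=J$.

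Adding the two cases of (16) gives $\|Q\|=\|Q^{-1}\|\le2$. Hence corresponding rows of $X'$ and $X_R$ have norms within a factor of two. Proposition 1 now applies to $X'$, with parameters $\epsilon/2$, $4\rho$ and $4B$.

Finally, since $K^s$ is supported on $R\times R$,

$$X^TK^sX-\Pi=Q^T\big(X'^TK^s[R,R]X'-\Pi\big)Q+(Q^T\Pi Q-\Pi).$$

This identity and (16) give the first bound in (7). The other two transfer directly, because $\|Q\|\le2$. ∎

### D.2 Bounding the Error in One Block

For a matrix $K$, define

$$\mathsf A(K)=\|X^TKX-\Pi\|_F^2,\quad \mathsf B(K)=\sum_kw_k\|X^TK\mathbf e_k\|^2,\quad \mathsf C(K)=\sum_{j,k}w_jw_kK_{jk}^2 .$$

Set

$$\omega_b^2=\sum_{s=1}^2\Big[\mathsf A(K_b^s)+\frac{\mathsf B(K_b^s)+\mathsf B((K_b^s)^T)+\mathsf C(K_b^s)}{\sqrt\rho}\Big],\qquad \omega^2=\frac1\ell\sum_{b=1}^\ell\omega_b^2 .$$

**Lemma 5.** *We have $\mathbb E\,\mathbf 1_{\mathcal E^1\cap\mathcal E^2}\,\omega^2\le C\nu$.*

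*Proof.* Fix $s$ and $b$, write $K=K^s$, and condition on $R^s$ and $A$. Then $(K_b^s)_{jk}=\alpha_j\beta_kK_{jk}$, where $\alpha_j=m\mathbf 1\{j\in\mathcal J_b^s\}$ and $\beta_k=m\mathbf 1\{k\in\mathcal H_b^s\}$.

The pairs $(\alpha_j,\beta_j)$ are independent over $j\in R^s$, and each coordinate has mean $1$ and second moment $m$. Since $K$ has zero diagonal,

$$\mathbb E\,\mathsf C(K_b^s)=m^2\mathsf C(K),\qquad \mathbb E\,\mathsf B(K_b^s)\le m\,\mathsf B(K)+m^2\sqrt\rho\,\mathsf C(K).$$

The second bound also holds for the transpose, because $K$ is symmetric.

For $\mathsf A$, write

$$\alpha_j\beta_k=1+(\alpha_j-1)+(\beta_k-1)+(\alpha_j-1)(\beta_k-1).$$

The products in the last term are uncorrelated for distinct unordered pairs $\{j,k\}$. Therefore

$$\mathbb E\,\mathsf A(K_b^s)\le C\big[\mathsf A(K)+m\sqrt\rho\,\mathsf B(K)+m^2\rho\,\mathsf C(K)\big].$$

Now apply Lemma 4, using $m\le C\ell$, $\rho\le B$ and $\nu\le C$. ∎

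Let $\mathcal F$ be generated by all groups and tags, together with $A[R^1,R^1]$ and $A[R^2,R^2]$. The matrices $K_b^s$ are $\mathcal F$-measurable.

Beyond these, the submatrix $\hat P_b^\pm[\mathcal I,\mathcal I]$ uses only the edges between $\mathcal I$ and $\mathcal H_b^1\cup\mathcal H_b^2$, and the edges between $\mathcal J_b^1$ and $\mathcal J_b^2$. None of these edges lies inside $R^1$ or inside $R^2$, and different blocks $b$ use different edges.

For $i,i'\in\mathcal I$, define

$$v_{bi}^s=K_b^sA\mathbf e_i,\qquad \xi_{bi}^s=X^Tv_{bi}^s-\Pi Jx_i,\qquad \zeta_{bii'}=(v_{bi}^1)^TE\,v_{bi'}^2 .$$

Put $\bar w_i=w_i/\sqrt\rho\le1$. Using $A\mathbf e_i=XJx_i+E\mathbf e_i$ and $S_{ik}\le w_iw_k$, we obtain

$$\begin{aligned}\mathbb E\big[\|\xi_{bi}^s\|^2\mid\mathcal F\big]&\le w_i^2\mathsf A(K_b^s)+w_i\mathsf B(K_b^s)\le\bar w_i\,\rho\,\omega_b^2,\\ \mathbb E\Big[\sum_jw_j(v_{bi}^s)_j^2\Bigm|\mathcal F\Big]&\le w_i^2\mathsf B((K_b^s)^T)+w_i\mathsf C(K_b^s)\le C\bar w_i\,\rho\,\omega_b^2 .\end{aligned}\tag{17}$$

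Given $\mathcal F$, the vectors $v_{bi}^1$ and $v_{bi'}^2$ and the edges between $\mathcal J_b^1$ and $\mathcal J_b^2$ are mutually independent, even when $i=i'$. Hence

$$\mathbb E[\zeta_{bii'}^2\mid\mathcal F]\le C\bar w_i\bar w_{i'}\,\rho^2\omega_b^4 .\tag{18}$$

### D.3 Proof of the Risk Bound

Condition on $\mathcal F$. Call block $b$ *regular* if $\omega_b^2\le8\omega^2$. At most $\ell/8$ blocks are not regular.

Let $\delta=C_1\sqrt\rho\,\omega$, where $C_1$ is a large constant. A vertex $i\in\mathcal I$ *spoils* a regular block $b$ if $\max_s\|\xi_{bi}^s\|>\delta$. An ordered pair $(i,i')$, with $i=i'$ allowed, spoils it if $|\zeta_{bii'}|>\delta^2$.

By (17) and (18), these events have conditional probabilities at most $C\bar w_i/C_1^2$ and $C\bar w_i\bar w_{i'}/C_1^4$. They are conditionally independent across blocks.

Put $\beta=1/(8(d+1)(d+2))$. Since $\lambda$ is large, $\beta\ell\ge2$. For large $C_1$, the probability that $i$ spoils at least $\beta\ell$ blocks is at most

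$$2^\ell(C\bar w_i/C_1^2)^{\beta\ell}\le\bar w_i^2e^{-\ell}.$$

For a pair, the corresponding bound is $\bar w_i^2\bar w_{i'}^2e^{-\ell}$. By (6), $\sum_i\bar w_i^2\le dL/\rho$. A union bound and (15) show that no vertex or pair spoils that many blocks, except with probability

$$C(L/\rho)^2e^{-\ell}\le C/\lambda .$$

On this event, take $c\in\mathcal C$ supported in $\mathcal I$. Its support contains at most $(d+1)(d+2)$ vertices and ordered pairs in total. So at least $3\ell/4$ blocks are regular and spoiled by none of them.

Let $y=\Pi JX^Tc$, and note that $\pm y^TJy=\|y\|^2=\|\Pi X^Tc\|^2$. For each of those blocks,

$$c^T\hat P_b^\pm c=\pm\Big(y+\sum_ic_i\xi_{bi}^1\Big)^TJ\Big(y+\sum_ic_i\xi_{bi}^2\Big)\pm\sum_{i,i'}c_ic_{i'}\zeta_{bii'} .$$

This differs from $\|y\|^2$ by at most $2\delta\|y\|+2\delta^2$, and so does the median. Taking the square root of its positive part changes $\|y\|$ by at most $3\delta$.

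There are boundedly many choices of groups and signs. Let $\delta_*$ be the largest of the corresponding values of $\delta$, and let $\mathcal E_*$ be the intersection of all the good events above. Then $\mathbb P(\mathcal E_*^c)\le C/\lambda$, and Lemma 5 gives $\mathbb E\,\mathbf 1_{\mathcal E_*}\delta_*\le C\sqrt{\rho\nu}$. On $\mathcal E_*$,

$$\big|\hat\phi_\pm(c)-\|\Pi_\pm X^Tc\|\big|\le3\delta_*\qquad\text{for all }c\in\mathcal C.\tag{19}$$

Thus $X$ has objective value at most $3\delta_*$ in (3), and so does the minimizer $\hat X$. Apply Lemma 6 below separately to the first $p$ and the last $q$ columns. This gives $\tilde d_{2,\infty}(\hat X,X)\le C\delta_*$ on $\mathcal E_*$. For each fixed $\ell$ satisfying (15), we conclude that

$$\mathbb E\,\tilde d_{2,\infty}(\hat X,X)\le C\sqrt{\rho\nu}+C\sqrt\rho/\lambda\le C\psi(\lambda,\rho).\tag{20}$$

Finally, consider the data-dependent $\ell$ of Step 1. By Lemma 7 below, except with probability $C/L^2$, it belongs to a deterministic set of at most $C$ odd integers. All of them satisfy (15), because $L\le2\lambda^2$. Summing (20) over this set proves the risk bound. ∎

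## Appendix E. Theorem 2: Computation

If $n\rho<1$, then $\lambda<1$ and we may return zero. Otherwise $\ell\le C\log n$, so any quantity of size $C^\ell$ is polynomial in $n$. Only (1) and (3) require modification.

**The kernels.** Color the vertices independently and uniformly with $r\ell$ colors. Keep only those terms of (1) whose $r\ell$ vertices have distinct colors. Divide by the probability of this event, which is at least $e^{-r\ell}$. Given $A$, the resulting versions of $Z_r$ and $N_r$ are unbiased. The new $N_r$ is still symmetric with zero diagonal.

Both can be computed by dynamic programming. The state consists of $V_1$, the current set $V_t$ and the set of colors already used, so there are at most $n^{2d}2^{d\ell}$ states.

For a fixed coloring, the expansion (11) still holds, with the sum in Lemma 2 restricted to a subfamily and rescaled. Each term of that sum has magnitude at most $\prod_t[a_t][b_t]\|\wedge^{k_t}\Theta_t\|\,\|u_{F_t}\|^2$. Here $\|u_F\|$ is the norm of the wedge product, and $\sum_{|F|=f}\|u_F\|^2=\binom df$.

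Hence (12) holds with $C^\ell$ in place of $C$, including for the empty graph. By the proof of Lemma 3, the colored $Z_r$ and $X^TN_rX$ have second moments at most $C^\ell D_r^2$. Parts (c) and (d) hold with an extra factor $C^\ell$.

Now average over $C_2^\ell$ independent colorings, with $C_2$ a large constant. This divides the additional variance by $C_2^\ell$. Since $e^{-\ell}\le B/\lambda$, all four bounds of Lemma 3 hold for the averages. The rest of the analysis is unchanged, with the colorings included in every conditioning.

**The fit.** Treat the two signs separately. Let $k\in\{p,q\}$ be the number of columns, and in this paragraph let $X$ denote the corresponding columns. Restrict $c$ to entries in $n^{-1}\mathbb Z$. Restrict the rows of $Y$ to a $(\sqrt\rho/n)$-net of the ball of radius $\sqrt\rho$. Both sets have polynomial size.

The maps $c\mapsto\|Y^Tc\|$ and $c\mapsto\|X^Tc\|$ are $\sqrt\rho$-Lipschitz in $\|c\|_1$. So these restrictions introduce errors of order $\sqrt\rho/n$ in comparisons between $Y$ and $X$. Such errors are negligible, because $\lambda\le n$.

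Enumerate all sets $\mathcal S$ of $k$ vertices and all choices of their rows. For each choice, select every other row $y_i$ separately, minimizing the discrepancy in (3) over vectors $c$ supported on $\mathcal S\cup\{i\}$. Return the candidate whose overall discrepancy is smallest.

Suppose that (19) holds, and put $\delta'=\delta_*+\sqrt\rho/n$. One candidate uses the set $\mathcal S$ from the proof of Lemma 6, with rows obtained by rounding those of $X$. Rounding $x_i$ gives discrepancy at most $C\delta'$ on $\mathcal S\cup\{i\}$, so the selected $y_i$ does too. Testing against the linear relation between $x_i$ and the rows in $\mathcal S$ gives $\|y_i-x_i\|\le C\delta'$.

That candidate therefore has overall discrepancy at most $C\delta'$, and so does the returned one. Lemma 6 applies as before. Finally, join the two blocks of columns and project each row onto the ball of radius $\sqrt\rho$, which cannot increase the loss. ∎

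## Appendix F. Technical Lemmas

**Lemma 6.** *Let $X,Y\in\mathbb R^{n\times k}$, with $k\le d$ and $X$ of rank $k$. Suppose that*

$$\big|\|X^Tc\|-\|Y^Tc\|\big|\le\delta\|c\|_1$$

*for all $c$ with at most $k+1$ nonzero entries. Then $\min_{W\in\mathbb O_k}\|Y-XW\|_{2,\infty}\le C\delta$.*

*Proof.* Choose a set $\mathcal S$ of $k$ rows maximizing $|\det X_{\mathcal S}|$. By Cramer's rule, each row can be written as $x_i=\sum_{j\in\mathcal S}c_jx_j$ with $|c_j|\le1$. The hypothesis gives $\|y_i-\sum_jc_jy_j\|\le(k+1)\delta$. It therefore suffices to align $Y_{\mathcal S}$ with $X_{\mathcal S}$.

Take polar decompositions $X_{\mathcal S}=MO$ and $Y_{\mathcal S}=M'O'$, with $M,M'$ positive semidefinite. For $W=O^TO'$ we have $\|Y_{\mathcal S}-X_{\mathcal S}W\|=\|M'-M\|$. With $\delta'=\sqrt k\,\delta$, the hypothesis gives $|\|Mc\|-\|M'c\||\le\delta'\|c\|$, and hence

$$|c^T(M'^2-M^2)c|\le\delta'\|c\|\,(\|Mc\|+\|M'c\|).$$

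Let $e$ and $f$ be unit eigenvectors of $M$ and $M'$, with eigenvalues $\mu$ and $\mu'$. Applying the last bound to $c=e\pm f$ yields

$$(\mu+\mu')\,|e^T(M'-M)f|=|e^T(M'^2-M^2)f|\le2\delta'(\mu+\mu'+\delta').$$

Also $|e^T(M'-M)f|\le\mu+\mu'$. Together, these bounds give $|e^T(M'-M)f|\le4\delta'$. Summing squares over two orthonormal eigenbases gives $\|M'-M\|_F\le4k\delta'$. ∎

**Lemma 7.** *If $\|X\|_{2,\infty}^2\le B$ and $L$ exceeds a large constant, then $L^4/2\le c_4\le2dL^4$ with probability at least $1-C/L^2$.*

*Proof.* Consider a multigraph on $k\le6$ vertices, with at most eight edges and all degrees at least two. Sum the product of the entries of $P$ along its edges over all assignments of vertices. By (6), the result is at most $C\|w\|^{2k}\le CL^k$.

Closed walks of length four with a repeated vertex have $k\le3$. Hence $\operatorname{tr}P^4-CL^3\le\mathbb Ec_4\le\operatorname{tr}P^4$, where $L^4\le\operatorname{tr}P^4\le dL^4$.

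Two four-cycles are independent unless they share an edge. In that case their union has at most six vertices, all of degree at least two. So $\operatorname{Var}c_4\le CL^6$, and Chebyshev's inequality completes the proof. ∎
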